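\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}

\title{Monotone Multi-Attribute Representation\\ and Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee is to be chosen so that, on each of several attributes, its composition is close to a target distribution. A selection rule is value monotone if raising the target of a group never costs that group a seat. Lang and Skowron showed that their extensions of the Hamilton and d'Hondt methods both lack this property. We show that the property essentially determines the objective of the rule. Suppose that there are at least two attributes, each with at least three values, and that the set of admissible committees may be restricted arbitrarily. Take any value monotone rule that is independent of irrelevant alternatives and that, for large committees, nearly meets the targets whenever this is possible. We prove that, as the committee grows, the rule must minimise a weighted sum of Kullback--Leibler divergences up to a vanishing error, for targets and competing committees whose shares are bounded away from zero. Conversely, we extend the d'Hondt and Sainte-Lagu\"e methods to rules that have all three properties. For rules that minimise a sum of continuous distances we obtain an exact characterisation, which covers binary attributes and needs only unrestricted candidate databases.
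\end{abstract}

\section{Introduction}\label{sec:intro}

An association with eight members has to send two delegates to a congress. Its statutes ask for one woman and one man, and for one junior and one senior delegate. The members have also voted on the regions and the fields that should be represented. There are four candidates; the numbers of votes are given in brackets.
\begin{center}
\begin{tabular}{c|cccc}
Name & Gender & Age & Region & Field\\ \hline
Alice & $F$ & $J$ & North (1) & Law (3)\\
Boris & $M$ & $S$ & South (1) & Medicine (3)\\
Clara & $F$ & $S$ & East (3) & Arts (1)\\
David & $M$ & $J$ & West (3) & Science (1)
\end{tabular}
\end{center}
Only \{Alice, Boris\} and \{Clara, David\} meet the statutes. Suppose that the first pair is chosen, and that two supporters of the East then withdraw their regional votes. The West now has half of the votes and is entitled to a seat, so Clara and David go instead. The East has won a seat by losing votes. Starting with the second pair does not help, since Law can then win a seat in the same way.

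Problems of this kind were formalised by Lang and Skowron~\cite{LS} as \emph{multi-attribute proportional representation}. Their aim was to carry the theory of apportionment~\cite{BY} over to several attributes and a limited supply of candidates. They called a rule \emph{value monotone} if it avoids the paradox above. They proposed two rules, and showed that both are value monotone with respect to binary attributes but not in general. They also listed other ways of measuring the distance to the targets, and left the choice among them open. The later survey of Lackner and Skowron~\cite[Section 4.7]{LaS} reports little axiomatic understanding of the model. In particular, the model has had no counterpart of the Balinski--Young theorem, which singles out the divisor methods by monotonicity.

We prove such a counterpart. Write $\pi_i^j$ for the target share of value $j$ of attribute $i$, and $r_i^j$ for its share of the seats. For weights $w_i\ge0$ let
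\[
D_w(r,\pi)=\sum_i w_i\,\KL(r_i,\pi_i),\qquad
\KL(r_i,\pi_i)=\sum_j r_i^j\log\frac{r_i^j}{\pi_i^j}.
\]
Our main result, Theorem~\ref{thm:main}, concerns two or more attributes with at least three values each. It applies to every rule that is value monotone, is independent of irrelevant alternatives, and selects a nearly perfect large committee whenever there is one. Such a rule must asymptotically minimise $D_w$ for some positive weights, as long as the targets and the competing committees have shares bounded away from zero. Monotonicity is required under arbitrary restrictions on the admissible committees. For rules with an Archimedean property, which both rules of Lang and Skowron have, it is needed only for unrestricted candidate databases.

We do not assume that the rule is continuous or symmetric, or that it adds anything up. Both the logarithm and the sum over attributes come out of the proof. The phenomenon is specific to multiple attributes, as the statement is false for a single one.

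The theorem also shows how to repair the known rules. The d'Hondt objective of~\cite{LS} approximates $\sum_i\KL(\pi_i,r_i)$, in which the arguments are in the opposite order. We give a different extension of the d'Hondt method, and of other divisor methods, that satisfies all our axioms. Finally, Theorem~\ref{thm:additive} describes exactly the sums of continuous distances that yield value monotone rules. On every non-binary attribute, the distance has to be a multiple of $\KL$.

Section~\ref{sec:prelim} recalls the divisor methods, and Section~\ref{sec:model} sets out the model and the axioms. Section~\ref{sec:rules} constructs value monotone rules, and Section~\ref{sec:main} characterises them. Earlier work is reviewed in Section~\ref{sec:related}, the role of the assumptions is examined in Section~\ref{sec:discussion}, and Section~\ref{sec:conclusion} concludes. Proofs not given in the main text are in the appendix.

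\section{Preliminaries: Divisor Methods}\label{sec:prelim}

An apportionment method distributes $k$ seats among parties with vote shares $\pi^1,\dots,\pi^q$. The \emph{divisor method} with divisors $0<d_1<d_2<\cdots$ awards the seats to the $k$ largest of the quotients $\pi^j/d_n$. We consider divisors with
\begin{equation}\label{eq:divisors}
n-1<d_n\le n\qquad\text{for all }n\ge1.
\end{equation}
These include the d'Hondt method ($d_n=n$) and the Sainte-Lagu\"e method ($d_n=n-\frac12$). If all the numbers $k\pi^j$ are integers, such a method gives party $j$ exactly $k\pi^j$ seats, because $\pi^j/d_n\ge1/k$ holds precisely when $n\le k\pi^j$.

An allocation \emph{respects quota} if each party $j$ gets $\lfloor k\pi^j\rfloor$ or $\lceil k\pi^j\rceil$ seats. The first number is the party's \emph{lower quota}. When every party has enough candidates, the Hamilton (largest remainder) method respects quota and is value monotone~\cite[Proposition 1]{LS}. Thus in classical apportionment value monotonicity is a weak requirement, which does not force a divisor method.

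\section{The Multi-Attribute Model}\label{sec:model}

\subsection{The Formal Setting}

There are $p$ attributes, and attribute $i$ has $q_i\ge2$ values. A \emph{value} is a pair $c=(i,j)$. We write $r^c$ or $r_i^j$ for the corresponding entry of a vector $r$, and $e^c$ or $e_i^j$ for the unit vector. Let $\Delta$ be the set of tuples $r=(r_1,\dots,r_p)$ in which $r_i$ is a probability distribution on the values of attribute $i$. The subsets $\Delta^\circ$, $\Delta^\kappa$ and $\Delta_k$ consist of the tuples whose entries are, respectively, positive, at least $\kappa$, and multiples of $1/k$. Distances are measured in the maximum norm, and $0\log0=0$.

A \emph{target} is a point $\pi\in\Delta^\circ$. A candidate has one value of each attribute. A committee of $k$ candidates has a \emph{representation vector} $r\in\Delta_k$, where $r^c$ is the fraction of its members with value $c$. It is \emph{perfect} if $r=\pi$.

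A \emph{menu} is a nonempty set $F\subseteq\Delta_k$, which lists the vectors of the admissible committees. It is a \emph{database menu} if it consists of the vectors of all $k$-element subsets of some set of candidates. This is the case studied in~\cite{LS}. Other menus arise from hard constraints. In fact, every menu arises if some pairs of candidates may be barred from serving together: take disjoint committees with the required vectors, and bar all mixed pairs. A \emph{rule} $\calR$ selects a vector $\calR(F,\pi,k)\in F$ for each list of attributes, size $k$, menu $F$ and target $\pi$.

\subsection{Properties of Rules}

We say that $\rho$ is obtained from $\pi$ by \emph{raising} $c=(i,j)$ if $\rho^c>\pi^c$, the ratios between the other entries of $\pi_i$ are unchanged, and so are the targets of the other attributes. This is the effect of additional votes for $c$.

\begin{description}
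\item[Value monotonicity.] If $\rho$ is obtained from $\pi$ by raising $c$, then $\calR(F,\rho,k)^c\ge\calR(F,\pi,k)^c$.
\item[Independence.] If $\calR(F,\pi,k)\in F'\subseteq F$, then $\calR(F',\pi,k)=\calR(F,\pi,k)$.
\item[Asymptotic exactness.] For each $\pi$ and $\varepsilon>0$ there is $\beta>0$ such that, if $k\ge1/\beta$ and some member of $F$ is within $\beta$ of $\pi$, then $\calR(F,\pi,k)$ is within $\varepsilon$ of $\pi$.
\end{description}

The first property is that of~\cite{LS}, and the second is Nash's independence of irrelevant alternatives~\cite{Nash}. Independence holds exactly when, for each $\pi$ and $k$, the rule selects the best available vector according to a linear order on $\Delta_k$. (Rank $\calR(\Delta_k,\pi,k)$ first, remove it, and repeat.) Applying value monotonicity to two-element menus gives the following reformulation.

\begin{observation}\label{obs:pairs}
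An independent rule is value monotone if and only if, whenever it ranks $r$ above $s$ and $r^c>s^c$, it still does so after $c$ is raised. Equivalently, whenever it ranks $r$ above $s$ and $r^c<s^c$, it still does so after $c$ is lowered.
\end{observation}

One more property, in the spirit of Young's continuity axiom~\cite{Young}, links database menus to general ones. It says that a sufficiently often repeated attribute acts as a hard constraint.

\begin{description}
\item[Archimedean property.] Let $X$ be a list of attributes with target $\pi$, and let $Y$ be a list of further binary attributes with their own targets. Let $F$ be a menu over $X$ and $Y$ with at least one member that is perfect on $Y$, and let $F_0$ consist of the restrictions of all such members to $X$. If the attributes of $Y$ are repeated sufficiently many times, then the outcome, restricted to $X$, is $\calR(F_0,\pi,k)$.
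\end{description}

Whenever we define a rule by an objective, ties are broken lexicographically on $\Delta_k$. Such a rule is independent. It is also Archimedean if the objective is a sum of losses of single attributes, copies have equal losses, and a perfect match has a strictly smaller loss than any other allocation. This covers both rules of~\cite{LS}, which minimise $\sum_c|r^c-\pi^c|$ and $-\sum_c\pi^c\sum_{n\le kr^c}1/n$.

\begin{proposition}\label{prop:lift}
An independent Archimedean rule that is value monotone on database menus is value monotone on all menus.
\end{proposition}

It is natural to ask for respect of quota in place of asymptotic exactness. This is impossible, even without independence.

\begin{proposition}\label{prop:quota}
No rule that is value monotone on database menus gives every value its lower quota whenever the database contains a committee that respects quota on all attributes.
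\end{proposition}
\begin{proof}
In the example of Section~\ref{sec:intro}, both \{Alice, Boris\} and \{Clara, David\} respect quota, and no other pair meets the lower quotas. By symmetry assume that the first is selected. Lower East so that the regional target becomes $(\frac16,\frac16,\frac16,\frac12)$. Now \{Clara, David\} respects quota and is the only pair meeting the lower quotas. So East gains a seat.
\end{proof}

\section{Value Monotone Extensions of Divisor Methods}\label{sec:rules}

Divisor methods are known to optimise a logarithmic objective~\cite{GP}. We sum this objective over the attributes.

\begin{definition}
For divisors satisfying~\eqref{eq:divisors} and weights $w_i>0$, the \emph{multi-attribute divisor rule} selects the vector $r\in F$ that minimises
\begin{equation}\label{eq:objective}
\sum_i w_i\sum_j\sum_{n=1}^{kr_i^j}\log\frac{d_n}{\pi_i^j}.
\end{equation}
\end{definition}

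For $d_n=n$ and equal weights, the rule selects the seat counts that would be most probable if all attributes of $k$ persons were drawn independently from the targets. For $d_n=n^n/(\mathrm e\,(n-1)^{n-1})$ the inner sum telescopes, and the rule minimises $D_w(r,\pi)$ exactly.

\begin{proposition}\label{prop:divisor}
Every multi-attribute divisor rule is value monotone, independent and asymptotically exact, and with equal weights it is Archimedean. It selects a perfect committee whenever there is one. If $F=\Delta_k$, as under full supply of candidates, it applies the divisor method to each attribute.
\end{proposition}

\section{Characterising Value Monotone Rules}\label{sec:main}

For large committees there is essentially no other way to satisfy the axioms.

\begin{theorem}\label{thm:main}
Fix $p\ge2$ attributes with at least three values each. Let $\calR$ be value monotone, independent and asymptotically exact on these attributes. Then there are weight vectors $w(k)$, with $\sum_iw_i(k)=1$ and $\inf_{i,k}w_i(k)>0$, such that the following holds for every $\varepsilon>0$ and all sufficiently large $k$. For each target $\pi\in\Delta^\varepsilon$, each menu $F\subseteq\Delta_k$ and each $r\in F\cap\Delta^\varepsilon$,
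\begin{equation}\label{eq:main}
D_{w(k)}\bigl(\calR(F,\pi,k),\pi\bigr)\le D_{w(k)}(r,\pi)+\varepsilon.
\end{equation}
\end{theorem}

By Proposition~\ref{prop:lift}, if $\calR$ is Archimedean it suffices that $\calR$ be value monotone on database menus, for all lists of attributes.

We first pass to a limit in which changing the votes for a value with equal shares in two committees can be made harmless. We then study small trades between the attributes. These can be moved around $\Delta$ and added up, so the trades that the rule dislikes form a convex cone, and a hyperplane bounding this cone gives the weights. Finally, we pass from small trades to arbitrary comparisons.

\subsection{Comparisons in the Limit}

We describe targets by logarithms of votes. For a real vector $u$ indexed by the values, let $\pi(u)_i^j=\exp(u_i^j)/\sum_l\exp(u_i^l)$. Increasing $u^c$ raises $c$. \emph{Shifting} $u_i$, that is, adding a constant to all its entries, changes nothing.

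Fix a nonprincipal ultrafilter $\calU$ on the positive integers. ``For most $k$'' means for all $k$ in some member of $\calU$. A sequence $a=(a_k)$ with $a_k\in\Delta_k$ \emph{lies over} its limit along $\calU$. Every point of $\Delta$ has a sequence over it. We write $a\succ_ub$ if, for most $k$, the rule ranks $a_k$ strictly above $b_k$ at the target $\pi(u)$. This relation is transitive and irreflexive, and it compares any two sequences with different limits. For points $r,s$ we write
\begin{itemize}
\item $r\rhd_us$ if $a\succ_ub$ for every $a$ over $r$ and every $b$ over $s$;
\item $r\to_us$ if for every $a$ over $r$ there is some $b$ over $s$ with $a\succ_ub$;
\item $r\gg_us$ if $r\rhd_vs$ for some \emph{witness} $v$ with $(u^c-v^c)(r^c-s^c)\ge0$ for all $c$.
\end{itemize}
All three relations are invariant under shifts of $u$, and $r\gg_ur$ never holds.

\begin{lemma}\label{lem:basic}
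\begin{enumerate}
\item[(a)] Let $a\succ_vb$. Suppose that, for each $c$, either $u^c=v^c$ or $(u^c-v^c)(a_k^c-b_k^c)>0$ for most $k$. Then $a\succ_ub$.
\item[(b)] Let $r\in\Delta^\circ$ and $s\in\Delta\setminus\{r\}$. Suppose that, for each $c$, either $u^c=\log r^c$ or $(u^c-\log r^c)(r^c-s^c)>0$. Then $r\rhd_us$.
\item[(c)] The relation $\to_u$ is transitive, and $\{s:r\to_us\}$ is closed.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply Observation~\ref{obs:pairs} to one value at a time. Asymptotic exactness on two-element menus gives $r\rhd_{\log r}s$, and then (a) gives (b). Transitivity in (c) is clear. Let $s$ be in the closure of the set and let $a$ lie over $r$. Choose $b_k$ nearest to $s$ among the vectors ranked below $a_k$; such vectors exist for most $k$. For each $\varepsilon>0$ we have $\|b_k-s\|<\varepsilon$ for most $k$, so $b$ lies over $s$.
\end{proof}

\begin{lemma}\label{lem:gg}
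Let $r,s,t\in\Delta^\circ$.
\begin{enumerate}
\item[(a)] If $r\gg_us$ and $(u'^c-u^c)(r^c-s^c)\ge0$ for all $c$, then $r\gg_{u'}s$.
\item[(b)] If $r\gg_us$, then $r\to_us$.
\item[(c)] Let $r\gg_us\gg_ut$. Suppose that for each attribute $i$ we have $r_i=s_i$, or $s_i=t_i$, or $s_i^j\notin\{r_i^j,t_i^j\}$ for some $j$. Then $r\gg_ut$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) the same witness works. For (b) and (c) we use the following construction. Suppose that, for some values $c$, we prescribe the sign of the difference between $b_k^c$ and a given sequence of multiples of $1/k$ with limit $s^c$. Suppose also that each attribute has a \emph{free} value, for which nothing is prescribed. Then some $b$ over $s$ meets the prescriptions. Indeed, make the prescribed differences $\pm1/k$, use one free value per attribute to make the sum equal to $1$, and round $s$ on the remaining values. As $s\in\Delta^\circ$, this gives $b_k\in\Delta_k$ for most $k$.

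(b) Let $v$ be a witness and let $a$ lie over $r$. For each $c$ with $r^c=s^c$ and $u^c\ne v^c$, prescribe that $a_k^c-b_k^c$ has the sign of $u^c-v^c$. An attribute with $r_i\ne s_i$ has a free value. If $r_i=s_i$, we create one by first shifting $v_i$ to agree with $u_i$ in one entry. Lemma~\ref{lem:basic}(a) gives $a\succ_ub$.

(c) Let $v$ and $v'$ be witnesses for $r\gg_us$ and $s\gg_ut$. Put $\hat u^c=v^c$ if $r^c=s^c=t^c$, and $\hat u^c=u^c$ otherwise. It suffices to prove $r\rhd_{\hat u}t$, so let $a$ lie over $r$ and $a'$ over $t$. We prescribe that
\begin{itemize}
\item $a_k^c-b_k^c$ has the sign of $\hat u^c-v^c$, whenever $r^c=s^c$ and $\hat u^c\ne v^c$;
\item $b_k^c-a_k'^c$ has the sign of $\hat u^c-v'^c$, whenever $s^c=t^c$ and $\hat u^c\ne v'^c$.
\end{itemize}
By the choice of $\hat u$, no value gets two prescriptions. We check that each attribute $i$ can be given a free value. A value with $s^c\notin\{r^c,t^c\}$ is free. If $r_i=s_i\ne t_i$, take $c$ in this attribute with $s^c\ne t^c$, and shift $v_i$ at the outset so that $v^c=u^c$. If $s_i=t_i$, take any $c$ in this attribute and shift $v_i'$ so that $v'^c=\hat u^c$. This $c$ has no prescription of the first kind either, since $r^c=s^c$ would imply $\hat u^c=v^c$. After these shifts $v$ and $v'$ are still witnesses. Hence $b$ exists, and Lemma~\ref{lem:basic}(a) gives $a\succ_{\hat u}b\succ_{\hat u}a'$.
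\end{proof}

\subsection{Exchanges between Attributes}

A \emph{transfer} of size $\delta_i>0$ from $j$ to $l$ in attribute $i$ adds $\delta_i(e_i^l-e_i^j)$ to $r$. Its \emph{slope} at $(r,u)$ is
\[
\sigma_i=(u_i^j-\log r_i^j)-(u_i^l-\log r_i^l).
\]
The slope is positive when seats move from a worse represented value to a better represented one.

\begin{observation}\label{obs:slope}
Let $r,s\in\Delta^\circ$ be distinct, and let $s$ arise from $r$ by at most one transfer in each attribute. Then $r\gg_us$ depends on $u$ only through the slopes, is preserved when slopes increase, and holds when all slopes are nonnegative.
\end{observation}

This follows from Lemma~\ref{lem:gg}(a), shift invariance, and $r\rhd_{\log r}s$.

An \emph{exchange} at $r$ is a triple $(r,s,u)$ in which $s$ arises from $r$ by exactly one transfer in each attribute. Its \emph{type} is the pair $(\delta,\sigma)$ of the vectors of sizes and slopes. The exchange is \emph{harmful} if $r\gg_us$. A type is \emph{harmful at $r$} if some exchange at $r$ of that type is harmful. In the next three lemmas, $B$ and the constants in $O(\cdot)$ depend only on $\kappa$ and $q_1,\dots,q_p$.

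\begin{lemma}\label{lem:transport}
For each $\kappa>0$ there is $B$ with the following property. Let $r,r'\in\Delta^\kappa$, let $\|\delta\|\le\kappa/2$, and let $(\delta,\sigma)$ be harmful at $r$. Then every exchange at $r'$ with sizes $\delta$ and slopes $\sigma_i'\ge\sigma_i+B(\delta_i+\|r_i-r_i'\|)$ is harmful.
\end{lemma}
\begin{proof}
We modify a harmful exchange in one attribute at a time, and omit the index of this attribute. Let the transfer lead from $x$ to $x'=x+\delta(e^l-e^j)$, and let $m$ be a third value. Since $x^m=x'^m$, we may set $u^m$ as we like. Each of the following operations keeps the exchange harmful and changes the slope by $O(\delta)$. The latter holds because all entries involved are at least $\kappa/2$.

\emph{Changing the recipient.} Set $u^m$ so that $u^m-\log x'^m=u^l-\log x'^l$. A transfer of size $\eta\in(0,\delta]$ from $l$ to $m$ at $x'$ has slope $0$. By Observation~\ref{obs:slope} and Lemma~\ref{lem:gg}(c), applied with the value $l$, we may append it. Thus $\gg_u$ still holds when $x'$ is replaced by
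\begin{equation}\label{eq:partial}
x''=x-\delta e^j+(\delta-\eta)e^l+\eta e^m.
\end{equation}
For $\eta=\delta$ this is a transfer from $j$ to $m$, with slope $\sigma+\log(x'^l/x^l)$.

\emph{Changing the donor.} Set $u^m$ so that $u^m-\log x'^m=u^j-\log x'^j$, and append a transfer of size $\delta$ from $m$ to $j$. Lemma~\ref{lem:gg}(c) applies with the value $j$. We get a transfer from $m$ to $l$, with slope $\sigma+\log(x^j/x'^j)$.

\emph{Moving the starting point.} Obtain~\eqref{eq:partial} as above, and let $y=x+\eta(e^m-e^l)$. As $x''^l\ge x^l$, Lemma~\ref{lem:gg}(a) allows us to lower $u^l$. Lower it from $u^m-\log x^m+\log(x^l+\delta)$ to $u^m-\log y^m+\log y^l$, a change of $O(\delta)$. The transfer that leads from $y$ to $x$ now has slope $0$. We prepend it, using Lemma~\ref{lem:gg}(c) with the value $m$. Since $x''=y+\delta(e^l-e^j)$, we get the original transfer started at $y$, with slope $\sigma+O(\delta)$.

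At most three operations of the first two kinds turn any pair of donor and recipient into any other. Moreover, $r_i'$ can be reached from $r_i$ by $O(1+\|r_i-r_i'\|/\delta_i)$ transfers of size at most $\delta_i$, each from an entry above its final level to an entry below its final level, without overshooting. All starting points on the way have entries at least $\kappa$. The total change of slope is therefore $O(\delta_i+\|r_i-r_i'\|)$.
\end{proof}

Two harmful exchanges can be combined. In each attribute separately, we may choose whether to add the slopes or the sizes.

\begin{lemma}\label{lem:sum}
For each $\kappa>0$ there is $B$ with the following property. Let $(\delta,\sigma)$ and $(\delta',\sigma')$ be harmful at $r\in\Delta^{2\kappa}$. Suppose that $\|\delta''\|\le\kappa/2$ and that, for each $i$, either
\begin{enumerate}
\item[(i)] $\delta_i''=\delta_i=\delta_i'$ and $\sigma_i''=\sigma_i+\sigma_i'$, or
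\item[(ii)] $\delta_i''=\delta_i+\delta_i'$ and $\sigma_i''=\max(\sigma_i,\sigma_i')$.
\end{enumerate}
Then $(\delta'',\sigma''+B\delta'')$ is harmful at $r$.
\end{lemma}
\begin{proof}
Obtain $s\in\Delta^\kappa$ from $r$ by transferring $\delta_i$ from value $1$ to value $2$ in each attribute. Obtain $t$ from $s$ by transferring $\delta_i'$ from $2$ to $3$ in case (i), and from $1$ to $2$ in case (ii). By Lemma~\ref{lem:transport}, we have $r\gg_us\gg_ut$ as soon as the two slopes in each attribute are at least $\sigma_i+B'\delta_i''$ and $\sigma_i'+B'\delta_i''$, for a suitable constant $B'$.

In case (i), choose $u_i^1-u_i^2$ and $u_i^2-u_i^3$ to meet these bounds with equality. The transfer from $1$ to $3$ at $r$ then has a slope equal to the sum of the two slopes plus $\log(s_i^2/r_i^2)$. In case (ii), let the first slope be $\sigma_i''+B'\delta_i''$; the second is then larger still. In both cases the transfer that leads from $r_i$ to $t_i$ has size $\delta_i''$ and slope $\sigma_i''+O(\delta_i'')$. Since $s_i^2\notin\{r_i^2,t_i^2\}$, Lemma~\ref{lem:gg}(c) gives $r\gg_ut$.
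\end{proof}

Let $o\in\Delta$ be uniform on every attribute. Put $\kappa_0=1/(2\max_iq_i)$ and $h=\kappa_0/2$.

\begin{lemma}\label{lem:weights}
There are weights $w_i\ge0$ with $\sum_iw_i=1$ such that for each $\kappa\in(0,\kappa_0]$ there is $B$ with the following property. If $(\delta,\sigma)$ is harmful at a point of $\Delta^{2\kappa}$, $\|\delta\|\le\kappa/2$, and every $h/\delta_i$ is an integer, then
\[
\sum_iw_i\delta_i(\sigma_i+B\delta_i)\ge0.
\]
\end{lemma}
\begin{proof}
For $\delta\in(0,h]^p$, let $H(\delta)$ be the set of all limits $\lim_n\sigma^{(n)}/n$ of sequences such that every $(\delta,\sigma^{(n)})$ is harmful at $o$. This set contains the nonnegative orthant. It is closed under multiplication by $\lambda>0$ (use the sequence $\sigma^{(\lceil\lambda n\rceil)}$) and, by Lemma~\ref{lem:sum}(i), under addition. So it is a convex cone.

The cone contains no vector with only negative entries. Otherwise there would be a harmful exchange $(o,s,u)$ with slopes so negative that all the reverse transfers have positive slopes at $s$. Then $o\gg_us\gg_uo$, and Lemma~\ref{lem:gg}(c) would give $o\gg_uo$. By the separating hyperplane theorem, there are weights $w_i\ge0$ summing to $1$ such that
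\begin{equation}\label{eq:separate}
\sum_iw_i\tau_i\ge0\qquad\text{for all }\tau\in H(h,\dots,h).
\end{equation}

Next we compare different sizes. Let $\tau=\lim_n\sigma^{(n)}/n\in H(\delta)$, and suppose that $N=h/\delta_i$ is an integer. Combine $N$ copies of $(\delta,\sigma^{(n)})$ by Lemma~\ref{lem:sum}, using case (ii) in attribute $i$ and case (i) in all the others. Up to errors bounded independently of $n$, this multiplies the size in attribute $i$ by $N$, and the slopes in the other attributes by $N$. Take the limit and divide by $N$. We find that $\tau\in H(\delta)$ remains true when $\delta_i$ is replaced by $h$ and $\tau_i$ by $\delta_i\tau_i/h$. Doing this for each attribute and using~\eqref{eq:separate}, we get $\sum_iw_i\delta_i\tau_i\ge0$ for all $\tau\in H(\delta)$, provided that every $h/\delta_i$ is an integer.

Finally, let $(\delta,\sigma)$ be harmful at $r\in\Delta^{2\kappa}$, and take $B$ from Lemma~\ref{lem:sum}. By induction, $(\delta,n\sigma+(n-1)B\delta)$ is harmful at $r$ for every $n$. Lemma~\ref{lem:transport} moves this type to $o$ at a cost in slope that does not depend on $n$. Hence $\sigma+B\delta\in H(\delta)$, which completes the proof.
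\end{proof}

\subsection{From Exchanges to Arbitrary Comparisons}

Fix $w$ as in Lemma~\ref{lem:weights} and put $W_u(r)=D_w(r,\pi(u))$. The derivative of $W_u$ at $r\in\Delta^\circ$ in the direction $e_i^l-e_i^j$ is $w_i$ times the slope of this transfer. A direction is \emph{elementary} if it consists of at most one transfer in each attribute.

\begin{lemma}\label{lem:local}
Let $g$ be an elementary direction in which $W_u$ has a positive derivative at $z\in\Delta^\circ$. Then $r\to_ur+\lambda g$ for all $r$ in a neighbourhood of $z$ and all $\lambda$ in an interval $(0,\lambda_0)$.
\end{lemma}
\begin{proof}
Write $g=\sum_{i\in I}\alpha_if_i$, where $\alpha_i>0$ and $f_i=e_i^{l_i}-e_i^{j_i}$. Choose nonzero numbers $\tau_i$, smaller than the slopes of these transfers at $(z,u)$, such that $\sum_{i\in I}w_i\alpha_i\tau_i>0$. For $r$ near $z$ and $\theta\in\mathbb R^I$ put
\[
v=\log r-\tfrac12\sum_{i\in I}\tau_if_i,\qquad r(\theta)=r+\sum_{i\in I}\theta_if_i.
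\]
The slopes at $(r,v)$ are the $\tau_i$. All estimates below are uniform for $r$ near $z$. By Lemma~\ref{lem:basic}(b), for small $\theta$ and $\theta'$,
\begin{equation}\label{eq:sandwich}
r(\theta)\rhd_vr(\theta')\quad\text{whenever }\tau_i(\theta_i'-\theta_i)>0\text{ for all }i\in I.
\end{equation}
Let $\eta_i=\lambda^2\operatorname{sign}\tau_i$. Take $a$ over $r(\eta)$ and $b$ over $r(\lambda\alpha-\eta)$. For small $\lambda$ these points differ, so $a\succ_vb$ or $b\succ_va$.

If $a\succ_vb$, then~\eqref{eq:sandwich} and transitivity give $r\rhd_vr+\lambda g$. The slopes at $(r,u)$ exceed the $\tau_i$, so $r\gg_ur+\lambda g$. The claim follows from Lemma~\ref{lem:gg}(b).

If $b\succ_va$, we get in the same way $r(\theta)\rhd_vr(2\eta)$ for every small $\theta$ such that $\tau_i(\lambda\alpha_i-\eta_i-\theta_i)>0$ for all $i\in I$. Near $\lambda\alpha_i$, consecutive numbers of the form $h/N$ are $O(\lambda^2)$ apart. We can therefore choose such a $\theta$ for which each $\delta_i=\theta_i-2\eta_i$ has this form and equals $\lambda\alpha_i+O(\lambda^2)$. The transfers that lead from $r(\theta)$ to $r(2\eta)$ have sizes $\delta_i$ and slopes $-\tau_i+O(\lambda)$. In each attribute outside $I$, append a transfer of some size $h/N\le\lambda^2$; its slope is $0$. By Observation~\ref{obs:slope} and Lemma~\ref{lem:gg}(c) the result is a harmful exchange. Lemma~\ref{lem:weights} now gives
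\[
0\le-\lambda\sum_{i\in I}w_i\alpha_i\tau_i+O(\lambda^2),
\]
which is false for small $\lambda$.
\end{proof}

Call a segment $[r,s]\subseteq\Delta^\circ$ \emph{ascending} for $u$ if $W_u$ has a positive derivative in the direction $s-r$ at each of its points. Call $z$ \emph{regular} for $u$ if $z_i\ne\pi(u)_i$ for at least two attributes $i$.

\begin{lemma}\label{lem:segment}
All the weights $w_i$ are positive. If $[r,s]$ is ascending and all its points are regular, then $r\to_us$.
\end{lemma}
\begin{proof}
Let $g=s-r$. Suppose that, at each $z\in[r,s]$, the vector $g$ is a finite sum of elementary directions with positive derivatives. Applying Lemma~\ref{lem:local} to the summands in turn, we get $r'\to_ur'+\lambda g$ for all $r'$ near $z$ and all small $\lambda>0$. Compactness and transitivity then give $r\to_us$. In particular, this holds for every ascending segment with an elementary direction.

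Suppose that $w_i=0$, and take $i'$ with $w_{i'}>0$. Let $f$ and $f'$ be transfers of size $h$ in attributes $i$ and $i'$. For $u=\log o$ and small $\eta>0$, the segment from $o+f+\eta f'$ to $o+2\eta f'$ is ascending and has an elementary direction. So $o+f+\eta f'\to_uo+2\eta f'$. As $\eta\to0$, the second point tends to the target $o$ while the first stays at distance $h$ from it. This contradicts asymptotic exactness.

It remains to decompose $g$ at a regular point $z$, where the derivative in direction $g$ is $\gamma>0$. As all weights are positive, there are transfers $f,f'$ in two different attributes with nonzero derivatives at $z$. Write $g$ as a sum of $n$ single transfers. To each of them add a real multiple of $f$ or $f'$, using one that lies in a different attribute, so that the derivative becomes $\gamma/(n+1)$. What is left of $g$ is a linear combination of $f$ and $f'$, also with derivative $\gamma/(n+1)$. All these $n+1$ directions are elementary.
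\end{proof}

A rule also has to compare points that no ascending path connects. We reach those by changing the target.

\begin{lemma}\label{lem:global}
If $r\in\Delta^\circ$, $s\in\Delta$ and $W_u(r)<W_u(s)$, then $r\rhd_us$.
\end{lemma}
\begin{proof}
Let $\pi=\pi(u)$. We proceed in three steps.

\emph{Step 1: if $s\in\Delta^\circ$ and $r^c=s^c$ for some $c=(i,j)$, then $r\to_us$.} Take an attribute $i'\ne i$. If $r_{i'}=\pi_{i'}$, first apply to $r$ a small transfer in attribute $i'$. This is allowed by Observation~\ref{obs:slope} and Lemma~\ref{lem:gg}(b), as its slope is $0$. So assume $r_{i'}\ne\pi_{i'}$. Since $q_{i'}\ge3$, an arbitrarily small change of $s_{i'}$ makes the segment $[r_{i'},s_{i'}]$ miss $\pi_{i'}$. By Lemma~\ref{lem:basic}(c) we may assume that it does.

Let $\gamma=(W_u(s)-W_u(r))/2$. For $\theta\in[0,1]$ put
\[
z(\theta)=(1-\theta)r+\theta s,\qquad\psi(\theta)=W_u(r)+\theta\gamma-W_u(z(\theta)).
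\]
Then $\psi(0)=0$ and $\psi(1)=-\gamma$. For a value $l\ne j$ and a large number $M$, put
\[
z_M(\theta)=z(\theta)+\frac{\psi(\theta)}M(e_i^j-e_i^l),\qquad u'=u-\frac M{w_i}e^c.
\]
Up to a constant, $W_{u'}(z)=W_u(z)+Mz^c$. As $z(\theta)^c$ does not depend on $\theta$,
\[
\frac{\mathrm d}{\mathrm d\theta}W_{u'}(z_M(\theta))=\frac{\mathrm d}{\mathrm d\theta}W_u(z_M(\theta))+\psi'(\theta)=\gamma+O(1/M)
\]
uniformly in $\theta$. So, for large $M$, the curve $z_M$ lies in $\Delta^\circ$, and a sufficiently fine polygon inscribed in it has sides that are ascending for $u'$. Its points are regular for $u'$. Indeed, they differ from $\pi(u')$ in attribute $i'$, and also in attribute $i$, because $\pi(u')^c\to0$ as $M\to\infty$. Lemma~\ref{lem:segment} gives $r\to_{u'}z_M(1)$. Since $r^c>z_M(1)^c$, Lemma~\ref{lem:basic}(a) gives $r\to_uz_M(1)$. Letting $M\to\infty$, we get $r\to_us$ from Lemma~\ref{lem:basic}(c).

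\emph{Step 2: if $s\in\Delta^\circ$, then $r\to_us$.} The average of $r_1^j+s_1^l$ over all pairs $j\ne l$ is $2/q_1<1$. Hence, for some $j\ne l$, there is a positive distribution $x$ with $x^j=r_1^j$ and $x^l=s_1^l$. Write $r_*$ and $s_*$ for the parts of $r$ and $s$ on attributes $3,\dots,p$. Consider the polygonal path through
\[
(r_1,s_2,r_*),\quad(x,s_2,r_*),\quad(x,r_2,s_*),\quad(s_1,r_2,s_*).
\]
Each of its points shares an entry with $r$ and an entry with $s$. The values of $W_u$ at its two ends add up to $W_u(r)+W_u(s)$. So it contains a point $t$ with $W_u(t)=(W_u(r)+W_u(s))/2$, and Step 1 gives $r\to_ut\to_us$.

\emph{Step 3.} For general $s$, let $s'=(1-\eta)s+\eta\pi$, with $\eta>0$ so small that $W_u(r)<W_u(s')$. Step 2 gives $r\to_us'$. Lemma~\ref{lem:basic}(b), with $u$ shifted to $\log\pi$, gives $s'\rhd_us$. Together these imply $r\rhd_us$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
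Call a nonnegative weight vector with sum $1$ \emph{$\varepsilon$-accurate for $k$} if it satisfies~\eqref{eq:main} for all $\pi$, $F$ and $r$ as in the theorem. This property is preserved when $\varepsilon$ grows. We claim that, for each $\varepsilon>0$, the vector $w$ is $\varepsilon$-accurate for most $k$.

If not, then for most $k$ there are $\pi^{(k)}\in\Delta^\varepsilon$, $a_k\in\Delta_k\cap\Delta^\varepsilon$ and $b_k\in\Delta_k$ such that $b_k$ is ranked above $a_k$ at $\pi^{(k)}$, although $D_w(b_k,\pi^{(k)})>D_w(a_k,\pi^{(k)})+\varepsilon$. Let $u$, $r$ and $s$ be the limits of $\log\pi^{(k)}$, $a_k$ and $b_k$ along $\calU$. Then $W_u(r)<W_u(s)$. Choose $t\in\Delta^\circ$ with $W_u(r)<W_u(t)<W_u(s)$ that differs from both $r$ and $s$ in every entry, and a sequence $a'$ over $t$. Let $v^c=u^c-\eta\operatorname{sign}(r^c-t^c)$, with $\eta>0$ so small that $W_v(r)<W_v(t)$. By Lemma~\ref{lem:global}, $a\succ_va'$. For most $k$, each entry of $\log\pi^{(k)}-v$ has the sign of the same entry of $a_k-a_k'$. So, by Observation~\ref{obs:pairs}, $a_k$ is ranked above $a_k'$ at $\pi^{(k)}$. In the same way $a_k'$ is ranked above $b_k$ for most $k$. This contradiction proves the claim.

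Every infinite set of positive integers belongs to some nonprincipal ultrafilter. Hence, for each $\varepsilon$, only finitely many $k$ have no $\varepsilon$-accurate weight vector. We can therefore choose $\varepsilon_k\to0$ and vectors $w(k)$ that are $\varepsilon_k$-accurate for $k$. Replacing finitely many of them if necessary, it remains to exclude a limit point $w'$ of $w(k)$ with $w_i'=0<w_{i'}'$ for some $i,i'$.

Let $f$ and $f'$ be transfers of size $h$ in attributes $i$ and $i'$. For $0<\eta<1$ we would have $D_{w'}(o+f,o)=0<D_{w'}(o+\eta f',o)$. By~\eqref{eq:main}, for infinitely many $k$ the rule would rank a rounding of $o+f$ above a rounding of $o+\eta f'$ at the target $o$. For small $\eta$ this contradicts asymptotic exactness.
\end{proof}

\subsection{Rules Defined by Distances}

The multi-attribute Hamilton rule belongs to a class for which Theorem~\ref{thm:main} leads to an exact answer.

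\begin{definition}
An \emph{additive distance rule} minimises $\sum_i\ell_{q_i}(r_i,\pi_i)$. Here, for each $q\ge2$, the function $\ell_q(x,\rho)\ge0$ is defined for distributions $x$ and positive distributions $\rho$ on $q$ values. It is continuous in $x$, and it vanishes exactly when $x=\rho$.
\end{definition}

\begin{theorem}\label{thm:additive}
An additive distance rule is value monotone on database menus, for all lists of attributes and all committee sizes, if and only if
\begin{enumerate}
\item[(i)] for each $q\ge3$, the function $\ell_q$ is a positive constant multiple of $\KL$, and
\item[(ii)] $\ell_2(x,\rho)-\ell_2(y,\rho)$ is nonincreasing in $\rho^1$ whenever $x^1>y^1$.
\end{enumerate}
\end{theorem}

This accounts for the contrast between binary and non-binary attributes observed in~\cite{LS}. It also excludes every rule that minimises an $L^\alpha$ norm of $r-\pi$ with $1\le\alpha<\infty$.

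\section{Related Work}\label{sec:related}

\subsection{Apportionment}

Balinski and Young~\cite{BY} characterise the divisor methods by population monotonicity, and show that this axiom conflicts with quota; see~\cite{GPP,Varshney} for sharper impossibilities. Population monotonicity is stronger than value monotonicity, which the Hamilton method satisfies. Entropy objectives for a single attribute were proposed by Theil~\cite{Theil}, Agnew~\cite{Agnew} and Charman~\cite{Charman}.

Balinski and Demange~\cite{BD} axiomatise biproportional methods. Cembrano et al.~\cite{CCDV} extend the characterisation of fractional allocations to more dimensions. In those works votes are given for combinations of values and the marginals are constraints. Here the votes concern the marginals, and the rule must decide how far to depart from them.

\subsection{Axioms for Relative Entropy}

Shore and Johnson~\cite{SJ} and Csisz\'ar~\cite{Csiszar} derive the minimisation of relative entropy from postulates on statistical inference. Their postulates include forms of locality, or of independence between subsystems, which lead to a separable objective. Theorem~\ref{thm:main} has no such postulate. Apart from exactness, the only thing it assumes about the dependence on the target is an inequality.

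\subsection{Affine Maximisers}

The closest relative of our proof is Roberts' theorem~\cite{Roberts,LMN}, by which implementable choice functions on unrestricted valuations, with at least three outcomes, are affine maximisers. We borrow from it the idea of adding thresholds along three alternatives and then separating a convex set. The theorem itself does not apply. Our votes form a space of fixed dimension, while the number of alternatives grows with $k$, and value monotonicity says nothing about two committees that give the raised value equally many seats. The construction in the proof of Proposition~\ref{prop:lift} is the one that Lang and Skowron~\cite{LS} use in their counterexamples.

\section{Discussion of the Assumptions}\label{sec:discussion}

\subsection{The Number of Attributes and of Values}

Theorem~\ref{thm:main} fails for $p=1$. The rule minimising $\sum_j(r^j)^2/\pi^j$ is independent and asymptotically exact. It is value monotone, because it compares $r$ and $s$ by the sign of $\sum_j((r^j)^2-(s^j)^2)\exp(-u^j)$. At the uniform target it assigns equal objective values to $(\frac12,\frac14,\frac14)$ and $(\frac16,\frac5{12},\frac5{12})$, whose divergences differ. A small perturbation of these two points violates~\eqref{eq:main}.

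The theorem also fails if all attributes are binary, where the multi-attribute Hamilton rule satisfies the axioms. Lists that mix binary and non-binary attributes are covered by Theorem~\ref{thm:additive}, but we do not classify the non-additive rules for them.

\subsection{Exactness}

It is not enough to require that perfect committees be selected. Rank the allocations of each attribute by the single-attribute rule above, and compare two vectors on the first attribute in which they differ. This serial dictatorship of attributes is independent and value monotone, and it selects perfect committees. It does not satisfy~\eqref{eq:main}.

\subsection{The Form of the Conclusion}

An error term in~\eqref{eq:main} is needed, since all the divisor rules satisfy the axioms. The weights may depend on $k$, since a rule can use different weights for even and odd sizes. Finally, $r$ cannot be allowed to range over the whole menu. The rule that first minimises the number of values without a seat, and then $D_w$, satisfies all three axioms.

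\section{Conclusion}\label{sec:conclusion}

Value monotonicity can be achieved with several attributes and a limited supply of candidates, by rules that extend the classical divisor methods. For two or more attributes, none of them binary, and under independence and asymptotic exactness, it leaves little choice. Away from vanishing shares, the designer of a large committee can only choose the weights of the attributes. The price is respect of quota. It remains open to describe all value monotone rules for a fixed committee size, and to obtain a rate in~\eqref{eq:main} from a quantitative form of exactness.

\appendix
\section{Remaining Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
By independence, a violation of value monotonicity is already a violation on the menu $\{r,s\}$ formed by the two outcomes. For $k=1$ every menu is a database menu, so let $k\ge2$. Take disjoint committees $A$ and $A'$ with vectors $r$ and $s$, and let the database be $A\cup A'$. For each pair $(a,a')\in A\times A'$, add a binary attribute whose first value is held by $a$ and $a'$ only and has target $1/k$. A committee is perfect on the new attributes exactly when it contains one member of each pair, that is, when it is $A$ or $A'$. Repeat the new attributes often enough for the Archimedean property to apply at both targets of the violation. The violation then occurs on a database menu.
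\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:divisor}]
Independence is clear. Let $\pi=\pi(u)$ in the notation of Section~\ref{sec:main}. The difference between the values of~\eqref{eq:objective} at $r$ and at $s$ is $-k\sum_{i,j}w_iu_i^j(r_i^j-s_i^j)$, plus a term that does not depend on $u$. It decreases in $u^c$ when $r^c>s^c$, so Observation~\ref{obs:pairs} gives value monotonicity.

By~\eqref{eq:divisors}, we have $d_1(n-1)!\le d_1\cdots d_n\le n!$ for $n\ge1$. Stirling's formula shows that~\eqref{eq:objective}, divided by $k$, equals
\[
D_w(r,\pi)+(\log k-1)\sum_iw_i+O\Bigl(\frac{\log k}k\Bigr)
\]
uniformly in $r$ and $\pi$. The function $D_w(\cdot,\pi)$ is continuous on $\Delta$ and has its only minimum at $\pi$. This gives asymptotic exactness.

Over $\Delta_k$, the term of attribute $i$ is minimised by taking the $k$ smallest of the numbers $\log(d_n/\pi_i^j)$, which is what the divisor method does. By Section~\ref{sec:prelim}, a perfect match, when there is one, is the only minimiser of this term. The remaining claims follow.
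\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Write $L(r,\pi)$ for the objective. Under (i) and (ii), raising $c$ does not increase $L(r,\pi)-L(s,\pi)$ when $r^c>s^c$. Tie-breaking does not depend on $\pi$, so the rule is value monotone.

Conversely, suppose that the rule is value monotone on database menus. It is independent and Archimedean, so it is value monotone on all menus. It is asymptotically exact by continuity and compactness.

For (i), apply Theorem~\ref{thm:main} to two attributes with $q$ values each, and let $w$ be a limit point of $w(k)$. Fix $\pi=(\pi_1,\pi_2)$. Applying~\eqref{eq:main} to roundings of $r$ and $s$, and using continuity, we see that
\[
D_w(r,\pi)<D_w(s,\pi)\ \Longrightarrow\ L(r,\pi)\le L(s,\pi)\qquad(r\in\Delta^\circ,\ s\in\Delta).
\]
The conclusion also holds for every $r\in\Delta$ with $D_w(r,\pi)\le D_w(s,\pi)$. This is trivial for $r=\pi$; otherwise replace $r$ by $(1-\eta)r+\eta\pi$ and let $\eta\to0$. Hence $L(\cdot,\pi)=\varphi(D_w(\cdot,\pi))$ for a nondecreasing function $\varphi$. Making one attribute perfect gives $\ell_q(x,\pi_i)=\varphi(w_i\KL(x,\pi_i))$ for $i=1,2$. Therefore $\varphi(\alpha+\beta)=\varphi(\alpha)+\varphi(\beta)$ for all $\alpha$ and $\beta$ in the ranges of $w_1\KL(\cdot,\pi_1)$ and $w_2\KL(\cdot,\pi_2)$. These ranges are nondegenerate intervals starting at $0$. A monotone solution of this equation is linear near $0$ and hence, by the equation, on its whole domain. Thus
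\[
\ell_q(x,\pi_i)=\mu(\pi_1,\pi_2)\,w_i\,\KL(x,\pi_i)\qquad(i=1,2)
\]
for some $\mu(\pi_1,\pi_2)>0$. The case $i=1$ shows that $\mu$ does not depend on $\pi_2$, and the case $i=2$ shows that it does not depend on $\pi_1$.

For (ii), fix $x^1>y^1$; by continuity we may take both rational. Let $\phi(\rho)=\ell_2(x,\rho)-\ell_2(y,\rho)$, and suppose that $\phi(\rho)<\phi(\rho')$ although $\rho^1<\rho'^1$. Take two binary attributes and the menu $\{(x,y),(y,x)\}$. The rule selects $(x,y)$ at the target $(\rho,\rho')$, and $(y,x)$ at the target $(\rho',\rho)$. The second target arises from the first by raising the value $(1,1)$ and lowering the value $(2,1)$. This contradicts Observation~\ref{obs:pairs}.
\end{proof}

\end{document}
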